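# PLANAR THREE-TERMINAL CUT AND NETWORK INTERDICTION: FASTER ALGORITHMS AND CONDITIONAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let G be a planar undirected network with n edges and positive real costs. We study two extensions of the minimum s-t cut problem that are NP-hard in general graphs. A minimum cut separating three terminals is computed in time $O(n^{3/2}\log^3 n)$. The k edges whose deletion most reduces the maximum s-t flow (network interdiction) are computed in time $O(n\log^3 n)$ for $k\le 2$, and in time $O(\min\{kn^{3/2},n^2\}\log n)$ for every k. The algorithms are deterministic. The last bound is optimal up to subpolynomial factors for each fixed $k\ge 7$ under the APSP hypothesis, and for $k=\Theta(n^\kappa)$, $0<\kappa\le 1/2$, under the minimum-weight 4-clique hypothesis. Under the APSP hypothesis, separating four terminals requires time $n^{3/2-o(1)}$.

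The best earlier bounds known to us are $O(n^2\log n)$ for three terminals (Hartvigsen, 1998) and $kn^2$ times logarithmic factors for interdiction.

**Key words.** planar network, multiway cut, network interdiction, most vital edges, fine-grained complexity

## 1. Introduction

A minimum s-t cut of a planar network is dual to a shortest cycle separating two faces. Itai and Shiloach [13] found this cycle in roughly quadratic time by trying starting points one at a time. Reif [24] observed that the cycles for different starting points need not cross, and obtained near-linear time by divide and conquer. His method leads to the bound $O(n\log\log n)$ of Italiano, Nussbaum, Sankowski and Wulff-Nilsen [14].

This paper asks how far that improvement extends. We consider two classical cut problems whose planar algorithms have remained quadratic. In both, exchanging parts of two crossing solutions can destroy feasibility, so Reif's argument does not apply.

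The *three-terminal cut* problem asks for a cheapest set of edges whose removal separates three given vertices from one another. Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis [8] proved it NP-hard and solved the planar case in time $O(n^3\log n)$. Hartvigsen [12] improved this to $O(n^2\log n)$. For many terminals, the growth of the exponent was determined by Klein and Marx [15] and, under the exponential time hypothesis, by Marx [19]. Those results do not determine the exponent for three or four terminals. We give an $O(n^{3/2}\log^3 n)$ algorithm for three terminals, to our knowledge the first subquadratic one. We also show that the APSP hypothesis rules out near-linear time for four.

The *interdiction* problem asks for k edges whose deletion minimizes the maximum s-t flow. Wollmer [26] solved it when s and t share a face. General planar networks were treated by Phillips [23] and Zenklusen [27]. Drange, Fomin, Golovach and Sagunov [9] recently gave time $O(kn^2\log n\log M)$ for integer costs at most M. The case k = 1 amounts to O(n) distance queries in a planar graph; see [4], [21]. We obtain near-linear time for k = 2, and time $O(\min\{kn^{3/2},n^2\}\log n)$ in general. Under the hypotheses of § 2.4, the general bound is essentially optimal for fixed $k\ge7$ and for $k=\Theta(n^\kappa)$ with $0<\kappa\le1/2$.

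The algorithms for three terminals and for k = 2 rest on one new procedure. In near-linear time, it finds a cheapest separating closed walk together with two marked vertices on it, where marking a vertex has an arbitrary cost.

Section 2 contains definitions, and § 3 adapts known shortest path tools. Section 4 gives the procedure for two marked vertices. Sections 5 and 6 give the cut algorithms, § 7 proves the lower bounds, and § 8 lists what remains open.

## 2. Preliminary definitions

**2.1. Networks.** A *network* is a connected undirected plane graph G with n edges and positive costs c. Loops and parallel edges are allowed. Replacing each edge by a path of three edges of the same cost removes them without changing either problem. Arithmetic operations and comparisons take unit time. We write $\delta(S)$ for the set of edges leaving a vertex set S, and $[N]=\{1,\dots,N\}$.

The *interdiction value* $\mathrm{val}_k(G)$ is the least cost of a minimum s-t cut of G − R, over all sets R of at most k edges.

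**2.2. Duals and labels.** Let D be the dual of G. We identify each edge with its dual edge. An edge set has even degree at every vertex of D exactly when it is a cut $\delta(S)$ of G. In particular, every cut is an edge-disjoint union of simple cycles of D.

Let $\Gamma=\mathbb Z_2\times\mathbb Z_2$. Given terminals $t_0,t_1,t_2$, fix a path $\pi_i$ of G from $t_0$ to $t_i$ for i = 1, 2. The *label* of an edge is the element of Γ whose ith coordinate is 1 exactly when the edge lies on $\pi_i$. For two terminals $s=t_0$ and $t=t_1$, take $\pi_2$ empty. The label of a walk is the sum of its edge labels, and the label of a face is that of its boundary walk. Counting how often each $\pi_i$ crosses a cut gives the following.

PROPOSITION 1. *The edges used an odd number of times by a closed walk of D form a cut $\delta(S)$ with $t_0\notin S$. The ith coordinate of the walk's label is 1 exactly when $t_i\in S$.*

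Thus, with three terminals, the three nonzero labels correspond to isolating the three terminals.

A *labeled graph* is a connected plane graph with nonnegative costs and labels in Γ, in which at most three faces have nonzero label. The dual D is a labeled graph. So is each connected subgraph of D, since its faces are unions of faces of D. When we subdivide an edge of a labeled graph, we divide its cost among the parts and give its label to one part.

**2.3. Covers.** The *cover* H of a labeled graph K has vertex set $V(K)\times\Gamma$. An edge xy with label h gives, for each $g\in\Gamma$, an edge of the same cost from (x, g) to (y, g + h). For v = (x, g), write v + h for (x, g + h), and say that v lies *above* x. A closed walk of K with label h lifts to a walk from some v to v + h. Distance in H is denoted by d. Covers of this kind were used for minimum cuts on surfaces by Erickson and Nayyeri [10].

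PROPOSITION 2. *Each component of H is embedded in a sphere. These spheres form a fourfold covering of the sphere of K, branched over one point in each face with nonzero label.*

*Proof.* Attach a disk to each lifted facial walk. Such a walk closes after one round if the face has label zero, and after two rounds otherwise. This gives the branched covering.

Let f faces have nonzero label, and let their labels generate the subgroup Γ′. Face labels sum to zero, so $(f,|\Gamma'|)$ is (0, 1), (2, 2) or (3, 4). Face boundaries generate all cycles, so each component has $|\Gamma'|$ sheets. Its Euler characteristic is $|\Gamma'|(2-f/2)=2$. □

**2.4. Hypotheses.** Our lower bounds concern the word RAM and integer weights bounded by a polynomial in the input size.

The *APSP hypothesis* states that all-pairs shortest paths on N vertices cannot be computed in time $O(N^{3-\varepsilon})$ for any ε > 0. It implies the same for finding a triangle of minimum weight [25].

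The *minimum-weight 4-clique hypothesis* states that a 4-clique of minimum total edge weight cannot be found in time $O(N^{4-\varepsilon})$ for any ε > 0; see [17].

In both the triangle and the clique problem we may take the graph to be complete multipartite, with N vertices in each part and nonnegative weights.

## 3. Shortest paths between boundary vertices

Call a matrix A *Monge* if, possibly after reversing the order of its columns,

$$A(i,j)+A(i',j')\le A(i,j')+A(i',j)\qquad\text{whenever } i<i',\ j<j'.$$

THEOREM 1 (Fakcharoenphol and Rao [11]). *Suppose the arcs of a digraph are given as complete bipartite blocks with nonnegative Monge cost matrices, having m rows and columns in total. After preprocessing that takes $O(\log m)$ time per entry, Dijkstra's algorithm can be run from any initial distance labels in time $O(m\log m)$.*

A *region* is a closed connected part of the sphere bounded by O(1) disjoint simple closed curves. The curves avoid the vertices of the graph and cross its edges transversally. The crossing points are the *ports* of the region.

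THEOREM 2 (recursive cycle separators [20], [11], [16]; see [7, Proposition 2]). *For a connected plane graph with n edges and maximum degree three, a binary tree of O(n) regions with the following properties can be computed in time $O(n\log n)$. The root is the sphere, and each internal region is cut into its two children. Each leaf has O(1) vertices and ports. If region R has b(R) ports, then $\sum_R b(R)^2=O(n\log n)$.*

Each step of this construction shrinks every hole of the region to a vertex and applies Miller's theorem, balancing vertices, ports and holes in turn. The separating curves are usually drawn through vertices. With degree at most three, they can be pushed off each vertex at the expense of O(1) crossings.

We treat ports as vertices. The *port matrix* of a graph drawn in a region lists the distances within that graph between its ports, ordered curve by curve and cyclically on each curve. The next lemma is essentially known [11], [22], [7]. We prove it because we will have only the matrices, and cannot afford to examine the graphs.

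LEMMA 1. *Given the port matrices of O(1) graphs drawn in regions, with N ports in total, we can preprocess them in time $O(N^2\log N)$ so that Dijkstra's algorithm on their union takes time $O(N\log^2N)$.*

*Proof.* The finite entries identify the connected components, which we treat separately. Let A be the matrix of one component. Halve its row and column ranges recursively, stopping at blocks that are Monge. A block is tested by inspecting its adjacent 2 × 2 submatrices. We show that $O(2^l)$ blocks at depth l fail the test. The final blocks then have $O(N\log N)$ rows and columns in total, and Theorem 1 applies.

Only $O(2^l)$ blocks lie on the diagonal or have a range containing ports of two curves. Ignore them. A block whose ranges are disjoint intervals of one curve is Monge, because paths with interleaved ends meet and their tails can be exchanged.

Now take rows on one curve and columns on another. The graph lies in the annulus between these curves. Break ties by an infinitesimal perturbation, so that the chosen shortest paths from any vertex form a tree. Unroll the annulus into a strip. Number the lifted ports on its two sides by integers, increasing in the same direction, with periods $N_1$ and $N_2$. Distinct lifts of a tree are disjoint.

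The lifted tree rooted at row i reaches one column in each residue class modulo $N_2$. It is disjoint from its translate, so these columns form an interval $[f(i),f(i)+N_2-1]$. Clearly $f(i+N_1)=f(i)+N_2$.

The function f is nondecreasing. Otherwise take i < i′ with $j=f(i')<f(i)$. The tree at i reaches a column j′ > j congruent to j. The paths from i to j′ and from i′ to j must meet. But they lie in distinct lifts of the tree rooted at that column port, a contradiction.

Consider a block with rows $[i_1,i_2]$. If its columns avoid $[f(i_1),f(i_2)]$ modulo $N_2$, they lift to an interval reached by the trees of all its rows. Then for i < i′ and j < j′ in the block, the shortest paths from i to j′ and from i′ to j meet, so the block is Monge. As the row range varies, the intervals $[f(i_1),f(i_2)]$ advance monotonically through at most one period. Hence only $O(2^l)$ blocks have columns meeting the corresponding interval. □

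## 4. Divide and conquer for two marked vertices

Let K be a labeled graph with n edges and cover H. Let $g\in\Gamma$, and let $p,q:V(H)\to\mathbb R\cup\{\infty\}$ be arbitrary. Define

$$\mathrm{PAIR}(K,p,q,g)=\min_{u,v}\ \{\,p(u)+q(v)+d(u,v)+d(u,v+g)\,\},$$

where u and v lie above distinct vertices of K. The two paths project to a closed walk of label g through those vertices.

For each region we will tabulate the best marked vertex for every pair of exits. These tables need not be Monge. However, they are only ever multiplied by distance matrices, or added entrywise in a final minimization. Both operations take time nearly linear in the size of a table.

THEOREM 3. *$\mathrm{PAIR}(K,p,q,g)$ and a minimizing pair can be computed in time $O(n\log^3n)$.*

*Proof.* Expand vertices of K into plane trees of cost zero and label zero, so that degrees are at most three. One vertex of each tree keeps the values of p and q, and the others get ∞. Apply Theorem 2 to K and subdivide the edges at the ports.

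For a region R, let $V_R$ be the set of vertices of H above the non-port vertices in R. Let $B_R$ be the set of vertices above the ports of R. Both sets are invariant under adding g.

By Proposition 2, the preimages of R and of the closure of its complement each consist of O(1) regions on spheres. The cyclic orders of their ports are found as follows. Place each branch point so close to a fixed corner of its face that no curve separates them. Between consecutive ports, a curve then changes sheets by the label of the part of the facial walk that avoids this corner. Prefix sums give that label in constant time.

*Distances.* Let $I_R$ be the matrix of distances on $B_R$ in the part of H above R. Let $E_R$ be the corresponding matrix for the part above the complement of R. Such external matrices are used in [6].

Let R have children S and T. Put $B=B_S\cup B_T$, which contains $B_R$, and let N = |B|. We obtain $I_R$ by running Dijkstra's algorithm from each port on the union of $I_S$ and $I_T$. This is done from the leaves upward. Then, from the root downward, we obtain $E_S$ from $I_T$ and $E_R$, and $E_T$ from $I_S$ and $E_R$.

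The three graphs represented by $I_S$, $I_T$ and $E_R$ make up H and meet only in B. Hence Lemma 1 maps any vector x on B to the vector

$$b\longmapsto\min_{a\in B}\{x(a)+d(a,b)\}\tag{1}$$

in time $O(N\log^2N)$.

*Tables.* For vertices a, b of H define

$$F_R(a,b)=\min_{u\in V_R}\{p(u)+d(u,a)+d(u,b)\},$$

$$F'_R(a,b)=\min_{v\in V_R}\{q(v)+d(v,a)+d(v+g,b)\}.$$

We compute both on $B_R\times B_R$, from the leaves upward.

At a leaf R, the constant-size graph above R together with $E_R$ gives all distances on $V_R\cup B_R$. We fill in the tables directly, and also evaluate every admissible pair $u,v\in V_R$.

At an internal region, every path from $V_S$ to B meets $B_S$. Thus for $a,b\in B$,

$$F_S(a,b)=\min_{a',b'\in B_S}\{F_S(a',b')+d(a',a)+d(b',b)\}.$$

Applying (1) to each row and then to each column therefore extends $F_S$ to B × B. The same works for $F'_S$, because $v\in V_S$ implies $v+g\in V_S$. It also works for the two tables of T. We then have $F_R=\min(F_S,F_T)$ and $F'_R=\min(F'_S,F'_T)$.

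If $u\in V_S$ and $v\in V_T$, every path from u to v or to v + g meets B. So the best such pair has value

$$\min_{a,b\in B}\{F_S(a,b)+F'_T(a,b)\}.$$

We evaluate this, and the same expression with S and T exchanged. These pairs always lie above distinct vertices of K.

Every admissible pair is considered at the lowest region whose set $V_R$ contains both its vertices. Storing a minimizing vertex with each table entry recovers the best pair. A region costs $O(N^2\log^2N)$ time, and Theorem 2 bounds the total by $O(n\log^3n)$. □

## 5. The three-terminal cut algorithm

A *theta* consists of three internally disjoint paths between two distinct vertices. The following structure goes back to [8].

LEMMA 2. *A minimum three-terminal cut forms in D either two edge-disjoint cycles with distinct nonzero labels, or a theta whose three paths have distinct labels.*

*Proof.* Let X be a minimum cut. Since costs are positive, G − X has exactly three components $V_0,V_1,V_2$, and each edge of X joins two of them. The nonempty cuts contained in X are the three sets $\delta(V_i)$, which have distinct nonzero labels. Thus the subgraph X of D has no bridge, and its cycle space has dimension two. Its blocks are either two cycles or one theta. Any two paths of the theta form some $\delta(V_i)$, so their labels differ. □

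Conversely, by Proposition 1, the edges of any two closed walks with distinct nonzero labels separate all three terminals.

A theta is a cycle with a third path attached at two vertices. Once a vertex z of the third path is known, the cost of that path splits into two marking costs. We look for z in a separator. By the theorem of Lipton and Tarjan [18], a connected planar graph with n edges has $O(\sqrt n)$ vertices, computable in linear time, whose removal leaves components with at most 2n/3 edges each.

RECURSIVE ALGORITHM THETA(K).

```
input a connected subgraph K of D
begin
  if K has no edge then return ∞;
  Z ← a separator of K;  best ← ∞;
  for each z in Z do begin
    p ← distances from (z,0) in the cover of K;
    for each pair of distinct nonzero g, h in Γ do begin
      q(v) ← p(v+g) for all v;
      best ← min(best, PAIR(K, p, q, g+h))
    end
  end;
  for each component K' of K − Z do
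    best ← min(best, THETA(K'));
  return best
end
```

THEOREM 4. *A minimum three-terminal cut of a planar undirected network can be computed in time $O(n^{3/2}\log^3n)$.*

*Proof.* Subdivide the loops of D. Then $\lambda_g=\mathrm{PAIR}(D,0,0,g)$ is the least cost of a closed walk with nonzero label g. We return the least of THETA(D) and the three sums $\lambda_g+\lambda_h$ with g, h distinct and nonzero.

Write $\tilde z=(z,0)$. After the substitution of v + g for v, a call to PAIR inside THETA minimizes

$$d(\tilde z,u)+d(\tilde z,v)+d(u,v+g)+d(u,v+h).\tag{2}$$

The first two paths in (2) project, together with the third, to a closed walk of label g. Together with the fourth they give one of label h. So every value considered is at least the cost of a three-terminal cut, which is recovered by O(1) shortest path computations.

Now let X be a minimum cut. If X consists of two cycles, some $\lambda_g+\lambda_h$ is at most c(X).

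Otherwise X is a theta. It is connected, so it stays inside one graph K of the recursion until a separator contains one of its vertices z. Choose a path of the theta containing z, and lift it through $\tilde z$. Let u and v be the ends of this lift. By Lemma 2, the other two paths lift to paths from u to v + g and to v + h, with g and h distinct and nonzero. Hence (2) is at most c(X).

A call on a graph with n edges takes time $O(n^{3/2}\log^3n)$ apart from its recursive calls. These have total size at most n and individual size at most 2n/3, so the costs of successive levels decrease geometrically. □

## 6. The interdiction algorithms

Call a closed walk of D *odd* if its label is (1, 0). A simple cycle is odd exactly when it separates the faces s and t.

PROPOSITION 3. *$\mathrm{val}_k(G)$ is the least cost of an odd closed walk in which at most k steps are free of charge. The minimum is attained by a simple cycle.*

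*Proof.* Given such a walk, delete the edges of its free steps. By Proposition 1, its other edges contain an s-t cut of the remaining network. Conversely, take an optimal deletion set R and a minimum cut $\delta(S)$ of G − R. The cut of G defined by S contains an odd simple cycle. Make the edges of R on this cycle free. □

THEOREM 5. *An optimal set of at most k edges to delete from a planar undirected network can be computed in time $O(n\log^3n)$ for k = 1, 2, and in time $O(\min\{kn^{3/2},n^2\}\log n)$ for every $k\ge1$.*

*Proof.* Assume $k\le n$. First search for k + 1 edge-disjoint s-t paths by augmentation, in time O(kn). If they do not exist, delete a cut of at most k edges. So assume that they exist. Then every odd cycle has more than k edges, and some optimal cycle has exactly k free edges.

For k = 2, subdivide each edge e of D at its midpoint. Set $p=q=-c(e)$ above that midpoint and $p=q=\infty$ elsewhere, and compute PAIR with g = (1, 0). An optimal cycle shows that the result is at most $\mathrm{val}_2(G)$.

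Conversely, the two marked midpoints belong to distinct edges. At each, the discount pays exactly for the half-edge on which the walk arrives and the half-edge on which it leaves. If these are the same half-edge, remove both steps. Otherwise they form one free step of D. Removing any other reversals at midpoints gives a walk as in Proposition 3, so the result is at least $\mathrm{val}_2(G)$. For k = 1, use the same p, with q = 0 above the vertices of D and q = ∞ above midpoints.

For general k, the best odd walk through a given vertex is found by Dijkstra's algorithm on states (vertex of the cover, number of free steps used). This takes time $O(kn\log n)$. Starting only from separator vertices, and recursing as in THETA, takes time $O(kn^{3/2}\log n)$. Separators are used in this way for quotient cuts in [1].

Alternatively, one of the k + 1 disjoint paths has at most n/(k + 1) edges, and every odd cycle contains one of them. Starting from one dual endpoint of each such edge takes time $O(n^2\log n)$. □

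## 7. Lower bounds

In both reductions we construct the plane graph D and let G be its dual. The terminals are therefore faces of D.

**7.1. Interdiction.** Let $S\subseteq\{0,\dots,m\}$ be nonempty and *progression-free*, meaning that $h_1+h_2=2h_3$ in S forces $h_1=h_2=h_3$. For ℓ = 1, 2, 3, taken cyclically, let $w_\ell$ on $[N]\times[N]$ and $w'_\ell$ on $[N]\times S$ have values in $\{0,\dots,W\}$, where $W\ge1$. Put

$$\mathrm{OPT}=\min_{y_1,y_2,y_3\in[N],\ h\in S}\ \sum_{\ell=1}^3\big(w_\ell(y_{\ell-1},y_\ell)+w'_\ell(y_\ell,h)\big).$$

We store each $w_\ell$ in the shortcuts of a grid, as Abboud and Dahlgaard [2] do for dynamic problems. Progression-free sets enforce consistency, as in [3]. The new difficulty is that a cycle may spend its deletions on several shortcuts of the same grid. We prevent this by making the shortcuts of the three grids require 1, 2 and 4 deletions, while saving amounts in the approximate ratio 1 : 3 : 9.

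LEMMA 3. *Let $0\le m\le N$, let $r\ge0$ be a fixed integer, and put k = 16m + 7 + r. In time $O(N^2)$ one can construct a number Z and a network with $\Theta(N^2)$ edges and integer costs $O(WN^2)$ such that $\mathrm{val}_k(G)=Z+\mathrm{OPT}$.*

*Proof.* Put

$$C=20W,\quad \Delta=20CN,\quad L=30\Delta,\quad P=2m+2N+1,$$

$$Z=3PL+6\Delta-(54m+13)\Delta.$$

*Construction.* We build D from *links*. A link has a forward direction, a *rise*, an integer *price* between 2Δ and 60Δ, and a *toll*. It is a path of 600 *light* edges followed by as many *heavy* edges as its toll. The light edges have positive integer costs, each at most Δ/10, that sum to the price. Each heavy edge costs 3PL + 7Δ. Directions and rises serve only the analysis.

There are three sections. Section ℓ has grid vertices (i, j) for $0\le i,j\le N$. For $y\in[N]$, its *entry* y is (y, 0) and its *exit* y is (0, y). For each y it also has two roads:

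- a toll road $a_0,\dots,a_{2m}$, where $a_0$ is exit y;
- a free road $b_0,\dots,b_{P-2y}$, whose last vertex is entry y of the next section.

Put $u_1(h)=u_2(h)=h$ and $u_3(h)=2(m-h)$. The links of section ℓ are as follows.

| Link | Rise | Price | Toll |
|---|---|---|---|
| grid: $(i,j)\to(i-1,j)$ and $(i,j)\to(i,j+1)$ | 1 | $L$ | 0 |
| diagonal: $(i,j-1)\to(i-1,j)$, for $i,j\in[N]$ | 2 | $2L-3^{\ell-1}\Delta-C(i+j)+w_\ell(i,j)$ | $2^{\ell-1}$ |
| toll road: $a_u\to a_{u+1}$ | 1 | $L-27\Delta$ | 8 |
| free road: $b_u\to b_{u+1}$ | 1 | $L$ | 0 |
| rung: $a_u\to b_u$, for $u=u_\ell(h)$, $h\in S$ | 0 | $2\Delta+2Cy+w'_\ell(y,h)$ | r if ℓ = 1, else 0 |

Draw the two roads for each y as a ladder, and the N ladders side by side. Entries and exits are both numbered away from the corner (0, 0), so the three sections form a plane ring. Let s be its inner face and t its outer face. The size and cost bounds are immediate.

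Within a section, give (i, j) height j − i, and give $a_u$ and $b_u$ height y + u. Rises are differences of heights, with an offset of P from each section to the next. A simple cycle separating s from t winds once around the ring. Suitably oriented, it therefore has total signed rise 3P. It also uses a rung in each section, since some curve from s to t crosses only the rungs of that section.

*Upper bound.* Given $y_1,y_2,y_3,h$, cross grid ℓ forward from entry $y_{\ell-1}$ to exit $y_\ell$, using only the diagonal with $(i,j)=(y_{\ell-1},y_\ell)$. Then follow the toll road to the rung for h, and finish on the free road. The tolls total 7 + 16m + r = k. After deleting the heavy edges, the cycle costs Z plus the sum in the definition of OPT. Hence

$$\mathrm{val}_k(G)\le Z+\mathrm{OPT}\le Z+6W.\tag{3}$$

*Lower bound.* Take an optimal simple cycle as in Proposition 3. By (3), all its heavy edges are free. Suppose it uses $n_\ell$ diagonals in section ℓ and $n_4$ toll road links in all, and has $n_0$ free light edges. A rung of section 1 takes r deletions, so

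$$n_0+n_1+2n_2+4n_3+8n_4\le16m+7.\tag{4}$$

The *saving* of a diagonal or toll road link is L times its rise, less its price. Let T be the sum of these savings and of the costs of the free light edges. Let β be the total rise of the links traversed backward. The cycle costs

$$3PL+2L\beta+(\text{prices of its rungs})-T.\tag{5}$$

Since $C(i+j)\le\Delta/10$,

$$T/\Delta\le0.1n_0+1.1n_1+3.1n_2+9.1n_3+27n_4.\tag{6}$$

Consider two moves on the counts: replace one unit of $n_0$ by one of $n_1$, or replace two units of $n_\ell$ by one of $n_{\ell+1}$, for ℓ = 1, 2, 3. Each preserves (4) and increases the right side of (6) by at least 0.9. When no move applies, $n_0=0$, each of $n_1,n_2,n_3$ is at most 1, and $n_4\le2m$. It follows that $T\le(54m+13.3)\Delta$ always, and that $T\le(54m+12.4)\Delta$ unless

$$(n_0,n_1,n_2,n_3,n_4)=(0,1,1,1,2m).\tag{7}$$

Thus (5) is at least Z + 0.6Δ if (7) fails, if β > 0, or if there are more than three rungs. Each case contradicts (3).

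So the cycle crosses each grid ℓ forward, from some entry $y_{\ell-1}$ to some exit $y_\ell$. It uses exactly one diagonal $(i_\ell,j_\ell)$ there, and necessarily $i_\ell\le y_{\ell-1}$ and $j_\ell\le y_\ell$. It then takes one rung, belonging to some $h_\ell\in S$. The equation $n_4=2m$ says that $h_1+h_2=2h_3$, so all $h_\ell$ equal one value h. Now (5) becomes

$$Z+C\sum_\ell(y_{\ell-1}-i_\ell+y_\ell-j_\ell)+\sum_\ell\big(w_\ell(i_\ell,j_\ell)+w'_\ell(y_\ell,h)\big).$$

Since C > 6W, (3) forces the first sum to vanish. The cost is therefore at least Z + OPT. □

THEOREM 6. *Consider interdiction in planar undirected networks with polynomially bounded integer costs, and let ε > 0.*

(i) *Under the APSP hypothesis, for no fixed $k\ge7$ is there an algorithm with time $O(n^{3/2-\varepsilon})$.*

(ii) *Under the minimum-weight 4-clique hypothesis, for no fixed κ with $0<\kappa\le1/2$ is there an algorithm with time $O((kn^{3/2})^{1-\varepsilon})$ on instances with $k=\Theta(n^\kappa)$. In particular, when k is part of the input there is no algorithm with time $O(n^{2-\varepsilon})$.*

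*Proof.* For (i), apply Lemma 3 with m = 0, S = {0}, $w'_\ell=0$ and r = k − 7. Then OPT is the minimum weight of a triangle, and the algorithm would find it in time $O(N^2+N^{3-2\varepsilon})$.

For (ii), let $m=\lfloor N^{2\kappa}\rfloor$ and r = 0. Behrend's construction [5] gives, in time $O(m^2)$, a progression-free set S of size $m^{1-o(1)}$. Cover the fourth part of the clique instance by $\lceil N/|S|\rceil$ groups of size |S|. Identify each group with S and apply Lemma 3. The least of the resulting values OPT is the minimum weight of a 4-clique. The total time would be

$$\frac{N^{1+o(1)}}{m}\Big(N^2+(mN^3)^{1-\varepsilon}\Big)\le N^{3+o(1)}+N^{4-3\varepsilon+o(1)}.\qquad\square$$

**7.2. Four terminals.** With four terminals, the branch vertices of the dual cut can store the matrices, and no deletions are needed.

THEOREM 7. *Under the APSP hypothesis, for no ε > 0 can a minimum four-terminal cut of a planar undirected network with polynomially bounded integer costs be computed in time $O(n^{3/2-\varepsilon})$.*

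*Proof.* Let $w_1,w_2,w_3$ be as in § 7.1, and let OPT now be the minimum of $\sum_\ell w_\ell(y_{\ell-1},y_\ell)$. Put L = 100WN and M = 100LN.

*Construction.* Let

$$e_1=(0,1,-1),\qquad e_2=(-1,0,1),\qquad e_3=(1,-1,0).$$

A *hexagon* has as vertices the points $u\in\mathbb Z^3$ with $u_1+u_2+u_3=0$ and all $|u_i|\le3N$. Two points are adjacent if they differ by some $\pm e_i$.

For $|x|\le N$, the *gate* $Q_i(x)$ is the last vertex in direction $e_i$ on the line $u_i=x$. Its *depth* is $e_i\cdot Q_i(x)$, which lies between 0 and 6N. The three groups of gates occupy disjoint arcs of the boundary. Cyclic shift of coordinates is a rotation, so x increases in the same rotational sense in each group.

Take a plane $K_4$ with center 0 and outer vertices 1, 2, 3. Replace each vertex by a hexagon, all with the same orientation, and assign one group of gates to each incident edge. Replace each edge by a *corridor* of 2N + 1 edges, joining gate x at one end to gate −x at the other. This gives a plane graph D with $O(N^2)$ edges. The terminals are the four faces inherited from $K_4$.

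In hexagon ℓ ∈ {1, 2, 3}, set $\nu(u)=w_\ell(y,y')$ if the coordinates of u assigned to the corridors toward the outer hexagons ℓ − 1 and ℓ + 1 are −y and y′, with $y,y'\in[N]$. Set ν = 4W at all other vertices, including all gates and all of hexagon 0. The costs are:

- $2L+\nu(u)-\nu(u+e_1)$ for a hexagon edge from u to $u+e_1$;
- 2L for any other hexagon edge;
- M less L times the sum of the depths of its ends, for a corridor edge.

Every corridor edge costs at least 0.88M.

*One hexagon.* Choose one gate from each group, and let $\Lambda\le18N$ be the sum of their depths. A connected subgraph containing them contains three edge-disjoint paths to them from some vertex u. A step increases the inner product with $e_i$ by 2 if it has direction $e_i$, and by at most 1 otherwise. Since $e_1+e_2+e_3=0$, the three paths have at least Λ/2 edges in total.

Equality holds exactly when the ith path runs in direction $e_i$ throughout, for each i. Call such a tree *straight*. Its gates are $Q_i(u_i)$, and it costs $L\Lambda+\nu(u)-4W$. Any other tree has at least (Λ + 1)/2 edges and costs at least

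$$(L-2W)(\Lambda+1)>L\Lambda+12W.\tag{8}$$

*Upper bound.* Given $y_1,y_2,y_3$, take the straight tree in hexagon ℓ with coordinates $-y_{\ell-1}$ and $y_\ell$ toward its outer neighbors and $y_{\ell-1}-y_\ell$ toward the center. In hexagon 0 take the coordinates $y_\ell-y_{\ell-1}$, which sum to zero. Six corridor edges join these trees into a subdivision of $K_4$ that separates the terminals. The depths cancel, so the minimum cut costs at most $6M-12W+\mathrm{OPT}<6M$.

*Lower bound.* Let X be a minimum cut. The edges of a corridor form a path of G between two terminals, so X contains an edge of every corridor. Seven corridor edges cost more than 6M, so it contains exactly one from each.

Let U be the component of a terminal in G − X. By parity along those paths, $\delta(U)$ contains the chosen edge of each of the three corridors bordering that terminal, and no other corridor edge. Since $\delta(U)$ has even degrees in D, it joins the two corresponding gates inside each hexagon bordering the terminal. Applying this to all terminals shows that X connects the three chosen gates within every hexagon.

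By (8), all four trees are straight, as otherwise X would cost more than 6M. So X costs at least 6M − 12W plus the values of ν at the centers of the three outer trees. Since $\mathrm{OPT}\le3W$, none of these values is 4W. The corridors then force them to be $w_\ell(y_{\ell-1},y_\ell)$ for a common triple $y_1,y_2,y_3$.

The minimum cut therefore costs exactly 6M − 12W + OPT. The algorithm would find the minimum weight of a triangle in time $O(N^2+N^{3-2\varepsilon})$. □

## 8. Conclusion

Near-linear time for the planar s-t cut survives the addition of two arbitrarily priced vertices to the dual cycle. This gives a subquadratic algorithm for three terminals and a near-linear one for two deletions. Under the APSP hypothesis, near-linear time is impossible for four terminals or seven deletions. Under the hypotheses of § 2.4, the exponent of planar interdiction is exactly 3/2 for each fixed $k\ge7$, and exactly 2 when k is part of the input.

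Two gaps remain. We have no superlinear lower bound for three terminals. For $3\le k\le6$ we have the $O(n^{3/2}\log n)$ algorithm and no matching lower bound, since our reduction needs the tolls 1, 2 and 4. We also do not improve the time for the ordinary minimum s-t cut.
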